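# Tracking Space-Time Varying Parameters over Networks: Minimax Limits and the Best Possible Diffusion LMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—A grid of sensors in $D$ dimensions must track a parameter field that is Hölder smooth in space and changes by at most $\delta$ per sample. We determine the smallest worst-case mean-square deviation of any distributed strategy, up to constants, for every network size, dimension, smoothness and drift. It is the error of a fusion center plus $\delta^{2(D+1)/(D+3)}$, and it is attained with one bit per link per sample. We then optimize diffusion LMS over all basis expansions and over balanced step-sizes and combination matrices. The additional term becomes $\delta^{6/7}$ on the line and $\delta$ in higher dimensions, so no basis closes the gap. With the usual combination rules and $D\ge2$, a further loss appears, and we find its order for Lipschitz and rougher fields. Over a wide range of drifts it makes diffusion, with every basis, polynomially worse than no cooperation. The diffusion rates in the plane are sharp up to logarithms.

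## I. Introduction

Most of the theory of adaptive networks concerns one parameter vector shared by all nodes. Abdolee, Champagne and Sayed [1] considered parameters that vary over both space and time, as they do when a network monitors a physical medium. They expanded the field in basis functions and ran diffusion LMS on the coefficients, which makes the local covariance matrices rank-deficient. Their analysis assumes a time-invariant field in the span of the basis. Their experiments show a gap between the distributed and centralized estimates that grows with the network. It remained open how well a moving field can be tracked at all, and whether a suitable basis allows diffusion to reach that limit.

Related work addresses parts of this question. For a common parameter and small step-sizes, diffusion can match centralized LMS [2]. Tracking of a common parameter is analyzed in [3] and, with compressed messages, in [4]. Averaging across different tasks is known to cause bias [5], while centralized small-step performance can be recovered under known subspace constraints [6]. Nonparametric guarantees are available for static functions [7], [8]. The dependence of local averaging on dimension appears in network coherence [9] and in the effective number of neighbors of [10]. Accelerated gossip [11] exploits the difference between diffusive and direct propagation. To our knowledge, earlier work gives neither the minimax error for a moving field nor a lower bound on diffusion that holds for every basis.

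We prove three results, all non-asymptotic.

1. Theorem 1 gives the minimax error over all distributed strategies. One-bit links are as good, in order, as links of unlimited capacity.
2. Theorem 2 gives the error of the best diffusion LMS design. It is minimax for slow fields and polynomially suboptimal for faster ones.
3. Theorem 3 treats the Metropolis, uniform, relative-degree and similar rules. These force every node to store and average coefficients that describe distant regions. The resulting loss can exceed the entire benefit of cooperation.

Theorem 1 combines classical tools: two-point bounds, local polynomials [12] and bit-serial addition [13]. The main difficulty lies in the other two lower bounds, since the basis may have any size and conditioning. We write the loop gain of diffusion LMS as the Hadamard product of a network resolvent and the Gram matrix of the basis. Two matrix inequalities then eliminate the basis.

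Section II states the problem and Section III describes the strategies. Section IV contains the results, Section V works out the planar case, and Section VI concludes. Longer proofs are in the appendices.

*Notation:* Random quantities are in boldface. The symbols $\circ$ and $\otimes$ denote Hadamard and Kronecker products, and $\operatorname{Re}X=(X+X^*)/2$. Singular values $\sigma_j(X)$ are in decreasing order. We write $a\lesssim b$ if $a/b$ is bounded by a constant depending only on the parameters $D,M,\beta,\kappa$ introduced below, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes a sufficiently small positive constant of this kind.

## II. Modeling and Problem Formulation

Let $n\ge2$ and $N=n^D$. Node $k\in V=\{0,\dots,n-1\}^D$ is located at $x_k=k/n$. Its neighborhood $\mathcal N_k$ consists of itself and the adjacent grid points. At time $i\ge1$ it observes $\boldsymbol u_{k,i}\in\mathbb R^{1\times M}$ and

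$$\boldsymbol d_k(i)=\boldsymbol u_{k,i}h^o_{k,i}+\boldsymbol v_k(i),\qquad h^o_{k,i}=h^o(x_k,i).\tag{1}$$

This is the regression model of [1] with the time variation made explicit. Fix $\beta>0$, $0<\delta\le1$, and a constant $\kappa\ge\max\{M(M+2),(2D+1)^3\}$.

**Assumption 1.** All regressors and noises are mutually independent and zero-mean, with laws that do not depend on $i$. They satisfy $R_{u,k}=\mathbb E\,\boldsymbol u_{k,i}^T\boldsymbol u_{k,i}\succeq I/\kappa$, $\mathbb E\|\boldsymbol u_{k,i}\|^4\le\kappa$ and $\mathbb E\,\boldsymbol v_k(i)^2\le\kappa$.

**Assumption 2.** Each entry of $h^o(\cdot,i)$ lies in the unit Hölder ball of order $\beta$ on $[0,1]^D$. That is, its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by one, and the highest ones are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant one. Moreover, $h^o(\cdot,0)=0$ and $\|h^o(x,i)-h^o(x,i-1)\|_\infty\le\delta$.

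The worst-case mean-square deviation (MSD) of a strategy with estimates $\boldsymbol h_{k,i}$ is

$$\eta=\sup\ \mathbb E\|h^o_{k,i}-\boldsymbol h_{k,i}\|^2,\tag{2}$$

where the supremum is over nodes, times, and the data laws and fields allowed above. A strategy may depend on $n,\delta,\beta,\kappa$.

A *centralized* strategy uses all data collected so far. A *non-cooperative* strategy uses only the node's own data. In a *distributed* strategy, each node takes a sample, exchanges one message of any size with each neighbor, and outputs its estimate. We denote the infima of (2) over these classes by $\eta_{\rm cent}$, $\eta_{\rm nc}$ and $\eta_{\rm dist}$.

To accuracy $\epsilon\le1$, the field is a fixed polynomial over about

$$r(\epsilon)=\max\{1,n\epsilon^{1/\beta}\}\ \text{ hops and }\ T(\epsilon)=\max\{1,\epsilon/\delta\}\ \text{ samples}.\tag{3}$$

Define

$$\eta_c=\min\Big\{\delta^{2/3},\ N^{-\frac{2\beta}{2\beta+D}},\ (\delta/N)^{\frac{2\beta}{3\beta+D}}\Big\}.\tag{4}$$

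Expanding the maxima in (3) shows that

$$\epsilon^2r(\epsilon)^DT(\epsilon)\ge1\quad\text{for }\epsilon^2\ge\eta_c,\ \text{ with equality at }\epsilon^2=\eta_c.\tag{5}$$

*Remark 1.* Starting the field at zero removes the initial transient. The fields used in our lower bounds can begin to move at any later time, so those bounds are not start-up effects. ■

## III. Adaptive Distributed Strategies

### A. Local Basis Functions

For an integer $1\le r\le n$, split each axis into intervals of between $r$ and $2r-1$ nodes. Their products are called *cells*. On a cell $Q$, take the discrete Chebyshev polynomials of degree less than $\beta$ in each variable, normalized for the uniform distribution on $Q$. Let $b_k$ collect their values at $k$, and put $B_k=I_M\otimes b_k^T$. Then

$$\frac1{|Q|}\sum_{k\in Q}B_k^TB_k=I,\qquad\|B_k\|\lesssim1.\tag{6}$$

The bound is uniform in $r$ because the Gram matrices of the monomials on equispaced points of $[0,1]$ converge to the nonsingular Hilbert matrix.

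Let $w_i^o=|Q|^{-1}\sum_{k\in Q}B_k^Th^o_{k,i}$. This projection is bounded in the maximum norm and reproduces Taylor polynomials. Hence, for $k\in Q$,

$$\|w^o_i\|\lesssim1,\qquad\|w_i^o-w_{i-1}^o\|\lesssim\delta,\qquad\|h^o_{k,i}-B_kw_i^o\|\lesssim e_r\triangleq\Big(\frac{r-1}n\Big)^\beta.\tag{7}$$

### B. One-Bit Least-Squares Solution

For a cell $Q$ and a window of $T$ instants $j$, let $N_s=|Q|T$ and

$$\boldsymbol\Phi=\frac1{N_s}\sum_{k,j}B_k^T\boldsymbol u_{k,j}^T\boldsymbol u_{k,j}B_k,\qquad\boldsymbol\rho=\frac1{N_s}\sum_{k,j}B_k^T\boldsymbol u_{k,j}^T\boldsymbol d_k(j).\tag{8}$$

**Algorithm 1: One-bit tracking.** Divide time into epochs of length $T$, and process every epoch as follows.

1. Each node forms the time averages of its own terms in (8). It clips their entries to $[-N_s,N_s]$ and rounds them to multiples of $1/N_s$.
2. During the next epoch, the cell adds these numbers over a spanning tree and broadcasts the sums. Every node obtains approximations $\hat{\boldsymbol\Phi},\hat{\boldsymbol\rho}$ to (8).
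3. During the epoch after that, node $k$ outputs $B_k\hat{\boldsymbol\Phi}^{-1}\hat{\boldsymbol\rho}$, with entries clipped to $[-1,1]$.

The output is zero in the first two epochs and whenever $\lambda_{\min}(\hat{\boldsymbol\Phi})<1/(2\kappa)$.

Step 2 needs only one bit per link per sample. Shift and scale the rounded entries to nonnegative integers. Pack them into one integer of $m_b\lesssim\log(2N_s)$ bits, leaving room for carries. Take a tree of depth $m_d\le2Dr$. In round $m_d-j+s$, a node at depth $j$ sends the $s$-th least significant bit of its subtree's sum. It received the corresponding bits from its children one round earlier. Addition and broadcast therefore take at most $2(m_d+m_b)$ rounds. They fit into an epoch whenever $T\ge C_1r$, for a constant $C_1$.

### C. Diffusion Strategy

Now let $b_k\in\mathbb R^{N_b}$ be the samples of an arbitrary basis, with any $N_b$, and let $B_k=I_M\otimes b_k^T$. Let $A=[a_{\ell,k}]$ be left-stochastic, with $a_{\ell,k}=0$ for $\ell\notin\mathcal N_k$.

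**Algorithm 2: Adapt-then-combine diffusion LMS [1].** Starting from $\boldsymbol w_{k,0}=0$, compute

$$\begin{aligned}\boldsymbol\psi_{k,i}&=\boldsymbol w_{k,i-1}+\mu_kB_k^T\boldsymbol u_{k,i}^T\big(\boldsymbol d_k(i)-\boldsymbol u_{k,i}B_k\boldsymbol w_{k,i-1}\big),\\ \boldsymbol w_{k,i}&=\sum_{\ell\in\mathcal N_k}a_{\ell,k}\boldsymbol\psi_{\ell,i},\qquad\boldsymbol h_{k,i}=B_k\boldsymbol w_{k,i}.\end{aligned}\tag{9}$$

**Definition.** A design $\{b_k,\mu_k,A\}$ is *balanced* if $a_{k,k}\ge1/\kappa$ and there is a positive vector $p$ with $Ap=p$ such that $p_k\le\kappa p_\ell$ and $0<\mu_k\le\kappa\mu_\ell$ for all $k,\ell$. A balanced design is *reversible* if $a_{\ell,k}p_k=a_{k,\ell}p_\ell$ for all $k,\ell$. It is *standard* if $a_{\ell,k}\ge1/\kappa$ for all $\ell\in\mathcal N_k$. ■

Every doubly stochastic matrix meets the condition on $p$. The Metropolis, uniform and relative-degree rules used in [1] give designs that are reversible and standard. Let $\eta_{\rm diff}$ and $\eta_{\rm std}$ be the infima of (2) over balanced and standard designs, respectively. Neither class restricts the basis.

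Our upper bounds use the symmetric matrices

$$A_U=I-\mathcal L_U/(4D),\tag{10}$$

where $\mathcal L_U$ is the graph Laplacian of a box $U\subseteq V$.

## IV. Performance Analysis

### A. The Limit for All Distributed Strategies

**Theorem 1.** *We have $\eta_{\rm nc}\asymp\delta^{2/3}$, $\eta_{\rm cent}\asymp\eta_c$, and*

$$\eta_{\rm dist}\asymp\eta_c+\delta^{\frac{2(D+1)}{D+3}}.\tag{11}$$

*Algorithm 1 attains (11) with one bit per link per sample.*

*Proof:* The argument is in Appendix A. ■

The first two rates are of classical type and serve as benchmarks. By (11), a network matches a fusion center in order exactly when $\delta\lesssim n^{-\beta(D+3)/(2\beta+D+1)}$.

### B. Constraints That Hold for Every Basis

Fix a balanced design and write its MSD as $\epsilon^2$. We may assume $\epsilon\le c$, because every lower bound claimed below is $\lesssim1$. Take standard Gaussian regressors and noises, so that $R_{u,k}=I$.

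Let $f_k(i)$ and $y_k(i)$ be the first entries of $h^o_{k,i}$ and $\mathbb E\boldsymbol h_{k,i}$, both set to zero for $i\le0$. Taking expectations in (9) and iterating gives

$$y_k(i)=\sum_{t\ge0}\sum_\ell\big[(A^T)^{t+1}\big]_{k\ell}\,\mu_\ell\, b_k^Tb_\ell\,\big(f_\ell(i-t)-y_\ell(i-t-1)\big).\tag{12}$$

Introduce $P=\operatorname{diag}\{p_k\}$, $\Delta=\operatorname{diag}\{\sqrt{p_k\mu_k}\}$, and

$$S=P^{1/2}A^TP^{-1/2},\qquad Z(z)=(I-zS)^{-1},\qquad K=\big[\sqrt{\mu_k\mu_\ell}\,b_k^Tb_\ell\big]\succeq0.$$

Let $\Gamma$ be the diagonal part of $K$, and let $\gamma=\|\Gamma\|$. By (12), $\Delta y(i)=\sum_tH_t\Delta f(i-t)$, where, as power series,

$$H(z)=\sum_{t\ge0}H_tz^t=G(z)\big(I+zG(z)\big)^{-1},\qquad G(z)=\big(SZ(z)\big)\circ K.\tag{13}$$

Note that $zG(z)=Z(z)\circ K-\Gamma$. The basis enters only through $K$.

Jensen's inequality gives $\|S\|\le1$. The matrix $\mathcal L=I-\operatorname{Re}S$ has quadratic form

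$$(P^{1/2}x)^*\mathcal L\,(P^{1/2}x)=\frac12\sum_{k,\ell}p_ka_{\ell,k}|x_k-x_\ell|^2,\qquad x\in\mathbb C^N.\tag{14}$$

Denote its eigenvalues by $0=\lambda_1\le\dots\le\lambda_N$.

For $\alpha\in V$, let $\Theta_\alpha=\operatorname{diag}\{\exp(2\pi\sqrt{-1}\,\alpha\cdot k/n)\}$. Define the unit vectors $q_\alpha=\Theta_\alpha\Delta\mathbb 1/\|\Delta\mathbb 1\|$. Fourier orthogonality gives

$$\sum_{\alpha\in V}q_\alpha q_\alpha^*=\frac{N\Delta^2}{\operatorname{Tr}\Delta^2}\preceq\kappa^2I.\tag{15}$$

Finally, set $T=\max\{2,\lceil32\epsilon/\delta\rceil\}$ and $z_0=1-1/T$. The first lemma expresses the assumed MSD as conditions on $H$.

**Lemma 1.** *The following hold.*

*(a) $\gamma\le\kappa\epsilon$ and $\sum_t\|H_t\|_F^2\lesssim N\epsilon^2$.*

*(b) For $0\le z<1$, identity (13) is valid and $\|(I+zG(z))^{-1}\|\le2$.*

*(c) If $m\le n$ is a positive integer and $\epsilon m^\beta\le c$, then $\operatorname{Re}\,q_\alpha^*H(z_0)q_\alpha\ge3/4$ for every $\alpha\in\{0,\dots,m-1\}^D$.*

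The next lemma says that the spatial modes must share a limited total gain.

**Lemma 2.** *Under the conditions of Lemma 1(c),*

$$1\lesssim\frac{\epsilon}{m^D}\sum_{j=1}^{m^D}\frac1{1/T+\lambda_j}.\tag{16}$$

The last lemma says that a filter which follows spatially constant fields must also pass noise at nearby frequencies. For $t\ge1$, define $g(t)=\sqrt t$ if $D=1$, $g(t)=1+\log t$ if $D=2$, and $g(t)=1$ if $D\ge3$.

**Lemma 3.** *If the design is reversible, then $\epsilon^2\gtrsim g(T)/T^2$.*

*Proof:* All three lemmas are proved in Appendix B. ■

### C. The Best Diffusion Design

Define

$$\zeta(\delta)=\begin{cases}\delta^{6/7},&D=1,\\ \delta\sqrt{\log(e/\delta)},&D=2,\\ \delta,&D\ge3.\end{cases}$$

**Theorem 2.** *For $D\ne2$,*

$$\eta_{\rm diff}\asymp\eta_c+\zeta(\delta).\tag{17}$$

*For $D=2$, we have $\eta_c+\delta\lesssim\eta_{\rm diff}\lesssim\eta_c+\zeta(\delta)$, and the infimum over reversible designs has the order of the upper bound.*

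*Proof:* Appendix C gives reversible designs that attain the upper bounds. Theorem 1 gives $\epsilon^2\gtrsim\eta_c$.

Lemma 2 with $m=1$ gives $1\lesssim\epsilon T\lesssim\epsilon+\epsilon^2/\delta$, so $\epsilon^2\gtrsim\delta$. Consequently $T\asymp\epsilon/\delta\gtrsim\delta^{-1/2}$. For reversible designs, Lemma 3 now yields $\epsilon^{7/2}\gtrsim\delta^{3/2}$ when $D=1$, and $\epsilon^4\gtrsim\delta^2\log(e/\delta)$ when $D=2$.

On a line every balanced design is reversible, because $Ap=p$ equates the two flows across each edge. ■

In every dimension, $\zeta(\delta)$ is polynomially larger than the second term of (11). For $D\ge2$, the exponent of $\delta$ stays at one for diffusion, whereas the optimal exponent tends to two as $D$ grows.

### D. Standard Combination Rules

The designs that attain (17) switch off the links between cells. Standard rules keep them on. For $D\ge2$, let

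$$\omega=\min\Big\{n^{-\frac{4\beta}{\beta+2}},\ \delta^{\frac{2\beta}{2\beta+D}},\ N\delta\Big\},\qquad\delta_*=n^{-\frac{2(2\beta+D)}{\beta+2}}.\tag{18}$$

The first term is the minimum exactly when $\delta\ge\delta_*$. Put $L_n=\log(en)$ for $D=2$ and $L_n=1$ for $D\ge3$.

**Theorem 3.** *For $D\ge2$ and every $\beta>0$,*

$$\eta_{\rm std}\gtrsim\eta_c+\delta+\omega/L_n^2.\tag{19}$$

*If $\beta\le1$ or $\delta\le\delta_*$, then also $\eta_{\rm std}\lesssim L_n^2(\eta_c+\delta+\omega)$.*

*Proof:* The upper bound is proved in Appendix C. By Theorem 2, it remains to show $\epsilon^2\gtrsim\omega/L_n^2$. Let $m=\lfloor\min\{n,\omega^{-1/(2\beta)}\}\rfloor$. If $\epsilon m^\beta>c$, then $\epsilon^2\gtrsim\omega$. Otherwise Lemma 2 applies.

For a standard design, (14) and the min-max principle bound $\lambda_j$ below by a constant times the $j$-th smallest eigenvalue of $\mathcal L_V$. These eigenvalues are $\sum_{a=1}^D4\sin^2(\pi\alpha_a/2n)$, $\alpha\in V$. Thus $\lambda_j\gtrsim j^{2/D}/n^2$ for $j\ge2$, and (16) gives

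$$1\lesssim\epsilon\Big(\frac T{m^D}+\frac{n^2}{m^2}L_n\Big)\lesssim\frac{\epsilon^2}{\delta m^D}+\epsilon\,\frac{n^2}{m^2}L_n.$$

Therefore $\epsilon^2\gtrsim\min\{\delta m^D,(m/n)^4/L_n^2\}$. By (18),

$$\delta m^D\gtrsim\min\{N\delta,\ \delta\omega^{-D/(2\beta)}\}\ge\omega,\qquad(m/n)^4\gtrsim\min\{1,\ n^{-4}\omega^{-2/\beta}\}\ge\omega.\quad■$$

**Corollary 1.** *Let $D\ge2$, $\beta<D$, and $\delta=n^{-\theta}$ with $6\beta/(\beta+2)<\theta<3D$. Then $\eta_{\rm std}/\eta_{\rm nc}$ grows at least as a positive power of $n$.*

*Proof:* In this range, each term in the minimum (18) exceeds $\delta^{2/3}$ by a power of $n$. ■

This loss differs from the bias of averaging unequal tasks [5]. It persists when the basis represents every field exactly.

The general algorithm of [1] has two combination matrices $A_1,A_2$ and shares data through a matrix $C$. These additions do not remove the losses for $D\ge2$.

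**Corollary 2.** *Let $D\ge2$ and consider that algorithm with all diagonal entries of $A_1,A_2,C$ at least $1/\kappa$. Suppose that $A=A_2A_1$ and the step-sizes satisfy the conditions on $p$ and $\mu_k$ in the Definition. Then its MSD is $\gtrsim\eta_c+\delta$. If also $a_{\ell,k}\ge1/\kappa$ for all $\ell\in\mathcal N_k$, its MSD obeys the lower bound (19).*

*Proof:* The necessary changes are given in Appendix D. ■

## V. Example: A Lipschitz Field in the Plane

Take $D=2$, $\beta=1$ and $\delta=n^{-\theta}$. By Theorems 1–3, each optimal MSD equals $n^{-a}$ up to logarithmic factors. The table lists $a$, so larger entries are better.

| Strategy | $\theta=1/2$ | $\theta=1$ | $\theta=2$ | $\theta=8/3$ | $\theta=4$ |
|---|---|---|---|---|---|
| Fusion center | 1 | 6/5 | 8/5 | 28/15 | 8/3 |
| Best distributed (Algorithm 1) | 3/5 | 6/5 | 8/5 | 28/15 | 8/3 |
| Best balanced diffusion | 1/2 | 1 | 8/5 | 28/15 | 8/3 |
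| Best standard diffusion | 1/2 | 1 | 4/3 | 4/3 | 2 |
| No cooperation | 1/3 | 2/3 | 4/3 | 16/9 | 8/3 |

At $\theta=1$, one-bit messages match the fusion center and no balanced diffusion design does. For $4/3\le\theta\le8/3$, the error of standard diffusion stays at $n^{-4/3}$ although the field slows down. At $\theta=8/3$, suitable cooperation improves on isolated nodes by a power of $n$, while standard diffusion is worse than isolated nodes by a power of $n$.

If $n$ is fixed and $\delta\to0$, all five errors eventually scale as $\delta^{2/3}$. The differences in exponent are therefore invisible in the usual slow-adaptation limit.

## VI. Conclusion

We determined the minimax order for tracking a smooth moving field on a grid and attained it with one-bit messages. We also found what diffusion LMS achieves with its best basis. For fast fields, its loss cannot be removed by any balanced design. For slow fields, the additional loss of the standard rules can be removed by switching off links, but not by changing the basis.

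The results concern each node's own parameter, independent data, and known $\beta$ and $\delta$. We have not determined $\eta_{\rm std}$ on the line, or when both $\beta>1$ and $\delta>\delta_*$. The logarithmic gaps in the plane also remain.

## Appendix A: Proof of Theorem 1

*Lower bounds.* We use the two-point bound [12, Ch. 2]. If two data laws have Kullback–Leibler divergence $\lesssim1$ and their target values differ by $s$, then every estimator has mean-square error $\gtrsim s^2$ under one of them.

Take standard Gaussian data and $T=\lceil T(\epsilon)\rceil$. Compare the zero field with the field whose only nonzero entry is $c\,\epsilon\min\{1,i/T\}\varphi(x)$, where $\varphi(0)=1$. The targets at node $0$ and time $T$ differ by $c\epsilon$. The divergence is half the sum of the squared field values over the accessible samples.

For a centralized strategy, let $\varphi(x)=\varphi_0(\epsilon^{-1/\beta}x)$, with $\varphi_0$ a fixed smooth bump supported in $(-1,1)^D$. Assumption 2 holds, and the divergence is $\lesssim\epsilon^2r(\epsilon)^DT(\epsilon)$. Take $\epsilon^2=\eta_c$ and use (5).

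For the other two classes, let $\varphi\equiv1$. A non-cooperative node sees $T$ samples, so we may take $\epsilon=\delta^{1/3}$. A distributed estimate at time $T$ depends only on nodes within $T$ hops. The divergence is then $\lesssim\epsilon^2T^{D+1}$, so we may take $\epsilon=\delta^{(D+1)/(D+3)}$.

*Upper bounds.* Suppose that the samples in (8) have age at most $\tau$ at time $i$. The vector $\boldsymbol\rho-\boldsymbol\Phi w^o_i$ averages $N_s$ independent terms. By (6) and (7), their means are $\lesssim e_r+\delta\tau$ in norm and their variances are $\lesssim1$. Also, $\mathbb E\boldsymbol\Phi\succeq I/\kappa$ and $\mathbb E\|\boldsymbol\Phi-\mathbb E\boldsymbol\Phi\|^2\lesssim1/N_s$.

The local averages have bounded second moments. Clipping in Step 1 therefore occurs somewhere in the cell with probability $\lesssim|Q|/N_s^2\le1/N_s$. Without clipping, the rounding errors in (8) are $\lesssim1/N_s$. By Chebyshev's inequality, outside an event of probability $\lesssim1/N_s$ we have $\hat{\boldsymbol\Phi}\succeq I/(2\kappa)$ and

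$$\|\hat{\boldsymbol\Phi}^{-1}\hat{\boldsymbol\rho}-w_i^o\|\lesssim\|\boldsymbol\rho-\boldsymbol\Phi w_i^o\|+1/N_s.$$

The output error is bounded on the exceptional event. Hence

$$\mathbb E\|h^o_{k,i}-\boldsymbol h_{k,i}\|^2\lesssim e_r^2+\delta^2\tau^2+\frac1{r^DT}.\tag{20}$$

At times $i\le\tau$, the zero output also satisfies (20), because $\|h^o_{k,i}\|_\infty\le\delta i$.

A fusion center uses the most recent window, so $\tau=T-1$. Take $\epsilon^2=\eta_c$, $r=\lfloor r(\epsilon)\rfloor$ and $T=\lfloor T(\epsilon)\rfloor$. An isolated node does the same with $r=1$ and $T=\lfloor\delta^{-2/3}\rfloor$.

For Algorithm 1 we can take $\tau=3T$. Let $\epsilon^2$ be the larger term in (11), and choose

$$r=\lfloor\min\{r(\epsilon),\epsilon/\delta\}\rfloor,\qquad T=\lceil C_1\epsilon/\delta\rceil.$$

Then $T\ge C_1r$. Moreover, $r^DT\gtrsim\epsilon^{-2}$ by (5) and $\epsilon^{D+3}\ge\delta^{D+1}$. Every term in (20) is $\lesssim\epsilon^2$. ■

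## Appendix B: Proofs of Lemmas 1–3

*Proof of Lemma 1.* (a) Take the zero field. The first entries of the vectors $\boldsymbol u_{\ell,j}\boldsymbol v_\ell(j)$ form an orthonormal family of random variables. Given the regressors, the output of (9) is linear in the noises. The matrices that propagate the noise injected at time $j$ involve only later regressors. Hence the correlation of the first entry of $\boldsymbol h_{k,i}$ with the $(\ell,j)$ member of the family is $[\Delta^{-1}H_{i-j}\Delta]_{k\ell}$. Bessel's inequality gives

$$\sum_{t\ge0}\sum_\ell[\Delta^{-1}H_t\Delta]_{k\ell}^2\le\epsilon^2.\tag{21}$$

The entry with $t=0$ and $\ell=k$ is $a_{k,k}K_{kk}$, so $\gamma\le\kappa\epsilon$. Summing (21) over $k$ gives the other claim, since the entries of $\Delta$ are comparable.

(b) Since $\|S\|\le1$, we have $\operatorname{Re}Z(z)\succeq0$. The Schur product theorem gives $\operatorname{Re}(I+zG)\succeq(1-\gamma)I\succeq I/2$, which bounds the inverse. The series for $G$ converges on $[0,1)$, and so does that for $H$ by (a). Thus (13) holds there.

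(c) Let $\chi(i)=32\epsilon\min\{1,i/T\}$, whose increments are at most $\delta$. If $\epsilon m^\beta\le c$, both $\chi(i)\cos(2\pi\alpha\cdot x)$ and $\chi(i)\sin(2\pi\alpha\cdot x)$ satisfy Assumption 2. Each is tracked with bias at most $\epsilon$. By linearity, the input $f(i)=\chi(i)\Theta_\alpha\mathbb 1$ gives $|y_k(i)-f_k(i)|\le2\epsilon$.

Multiply $y(i)-f(i)$ by $(1-z_0)z_0^i$ and sum over $i$. Since

$$(1-z_0)\sum_{i\ge1}\chi(i)z_0^i=\frac{32\epsilon}T\sum_{i=1}^Tz_0^i\ge8\epsilon,$$

we obtain $\|(\Delta^{-1}H(z_0)\Delta-I)\Theta_\alpha\mathbb 1\|_\infty\le1/4$. Therefore $\|(H(z_0)-I)q_\alpha\|\le1/4$. ■

*Proof of Lemma 2.* We use two published inequalities. The first follows from [14]: if $Y_{k\ell}=s_k^Tt_\ell$, then for every $X$ and $J$,

$$\sum_{j\le J}\sigma_j(X\circ Y)\le\max_k\|s_k\|\,\max_\ell\|t_\ell\|\sum_{j\le J}\sigma_j(X).\tag{22}$$

The second is the Fan–Hoffman inequality [15, Ch. III]: the $j$-th largest eigenvalue of $\operatorname{Re}X$ is at most $\sigma_j(X)$.

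Put $J=m^D$. Since $\operatorname{Re}Z(z_0)^{-1}=I/T+z_0\mathcal L$, these inequalities and Lemma 1(b) give

$$\sum_{j\le J}\sigma_j(H(z_0))\lesssim\gamma\sum_{j\le J}\sigma_j(Z(z_0))\le\gamma\sum_{j\le J}\frac1{1/T+\lambda_j/2}.\tag{23}$$

Let $\Pi$ be the sum of $q_\alpha q_\alpha^*$ over $\alpha\in\{0,\dots,m-1\}^D$. It has rank at most $J$ and, by (15), norm at most $\kappa^2$. Lemma 1(c) and von Neumann's trace inequality yield

$$\tfrac34J\le\operatorname{Re}\operatorname{Tr}\big(H(z_0)\Pi\big)\le\kappa^2\sum_{j\le J}\sigma_j(H(z_0)).$$

Combine this with (23) and $\gamma\le\kappa\epsilon$. ■

*Proof of Lemma 3.* We modulate by a slowly varying phase, a device familiar from lattice physics [16]. Reversibility makes $S$ symmetric. For $0<s\le1$, put

$$Z_s=Z(1-s)=\big(sI+(1-s)\mathcal L\big)^{-1},\qquad F_s=I-(I+Z_s\circ K)^{-1}.$$

For $z=1-s$ we have $zH(z)=I-(I+Z_s\circ K-\Gamma)^{-1}$. The resolvent identity gives $\|F_s-zH(z)\|\le2\gamma$. Hilbert's inequality states that $\int_0^1|\sum_ta_tz^t|^2dz\le\pi\sum_t|a_t|^2$. Together with Lemma 1, and for $\gamma\le1/16$, these facts give

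$$\int_0^1\|F_s\|_F^2\,ds\lesssim N\epsilon^2,\qquad q_0^*F_{1/T}\,q_0\ge\tfrac38-2\gamma\ge\tfrac14.\tag{24}$$

Entries of $\Theta_\alpha$ at adjacent nodes differ by at most $\xi_\alpha=2\pi\|\alpha\|/n$. Applying $|a+b|^2\le2|a|^2+2|b|^2$ in (14) gives $\Theta_\alpha^*\mathcal L\Theta_\alpha\preceq2\mathcal L+\xi_\alpha^2I$. Since $Z_{1/T}^{-1}\succeq I/T+\mathcal L/2$, it follows that

$$\Theta_\alpha^*Z_s^{-1}\Theta_\alpha\preceq\vartheta\,Z_{1/T}^{-1},\qquad\vartheta=4+T(s+\xi_\alpha^2).$$

Invert this inequality and apply the Schur product theorem:

$$\Theta_\alpha^*(Z_s\circ K)\Theta_\alpha=(\Theta_\alpha^*Z_s\Theta_\alpha)\circ K\succeq(Z_{1/T}\circ K)/\vartheta.$$

The map $x\mapsto x/(1+x)$ is operator monotone on $[0,\infty)$. Its value at $x/\vartheta$ is at least $1/\vartheta$ times its value at $x$. Hence $\Theta_\alpha^*F_s\Theta_\alpha\succeq F_{1/T}/\vartheta$, and so $q_\alpha^*F_sq_\alpha\ge1/(4\vartheta)$.

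By (15), $\sum_\alpha(q_\alpha^*F_sq_\alpha)^2\le\sum_\alpha\|F_sq_\alpha\|^2\le\kappa^2\|F_s\|_F^2$. Substituting into (24),

$$\epsilon^2\gtrsim\frac1N\sum_{\alpha\in V}\int_0^1\frac{ds}{(4+T(s+\xi_\alpha^2))^2}\gtrsim\frac1{NT^2}\sum_{\alpha\in V}\frac1{1/T+\|\alpha/n\|^2}\ge\frac1{T^2}\int_{[0,1]^D}\frac{dx}{1/T+\|x\|^2}.$$

The last integral is $\asymp g(T)$. ■

## Appendix C: Upper Bounds for Diffusion LMS

We use a common step-size $\mu$. Let $U$ be a box with side lengths in $[s,2s)$, and put $E_t(k,\ell)=[A_U^t]_{k\ell}-1/|U|$. The orthonormal eigenvectors of $A_U$ are products of cosines, with squared entries at most $2^D/|U|$. The eigenvalue with multi-index $\alpha$ lies in $[0,e^{-c\|\alpha\|^2/s^2}]$. Summing over $\alpha\ne0$ gives

$$|E_t(k,\ell)|\lesssim t^{-D/2}e^{-ct/s^2},\qquad t\ge1.\tag{25}$$

For a cell $Q\subseteq U$, define

$$\Lambda=\max_{k\in Q}\sum_{t\ge1}\sum_{\ell\in Q}|E_t(k,\ell)|,\qquad\Xi=\max_{k\in Q}\sum_{t\ge1}\sum_{\ell\in Q}E_t(k,\ell)^2\le\Lambda.$$

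Using (25) and $\sum_\ell|E_t(k,\ell)|\le2$, and splitting the sum for $\Lambda$ at $t=r^2$, we obtain

$$\begin{aligned}&\Lambda\lesssim r^2,&&\Xi\lesssim g(r^2)&&\text{if }U=Q,\\ &\Lambda\lesssim r^2L_n,&&\Xi\lesssim L_n&&\text{if }U=V\text{ and }D\ge2.\end{aligned}\tag{26}$$

Take the basis of Section III-A, with each cell's polynomials extended by zero. The coefficient blocks of different cells then evolve separately in (9). Let $A$ be either the block-diagonal matrix with blocks $A_Q$ (the case $U=Q$) or $A_V$ (the case $U=V$).

**Lemma 4.** *If $\mu(1+\Lambda)\le c$, then for all $k\in Q$ and all $i$,*

$$\mathbb E\|h^o_{k,i}-\boldsymbol h_{k,i}\|^2\lesssim e_r^2+\Big(\frac{\delta|U|}{\mu|Q|}\Big)^2+\frac\mu{|U|}+\mu^2\Xi.\tag{27}$$

*Proof:* Consider the coefficient block of $Q$. Only nodes $\ell\in Q$ adapt it, and their increments are $\mu\boldsymbol s_{\ell,i}$ with

$$\boldsymbol s_{\ell,i}=\bar R_\ell(w^o_{i-1}-\boldsymbol w_{\ell,i-1})+\varrho_{\ell,i}+\boldsymbol n_{\ell,i},\qquad\bar R_\ell=B_\ell^TR_{u,\ell}B_\ell.$$

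Here $\varrho_{\ell,i}=B_\ell^TR_{u,\ell}(h^o_{\ell,i}-B_\ell w^o_{i-1})$ has norm $\lesssim e_r+\delta$. The term $\boldsymbol n_{\ell,i}$ is $\boldsymbol s_{\ell,i}$ minus its conditional mean given the past. These terms are uncorrelated across $(\ell,i)$, and $\mathbb E\|\boldsymbol n_{\ell,i}\|^2\lesssim1+\mathbb E\|w^o_{i-1}-\boldsymbol w_{\ell,i-1}\|^2$.

Let $\bar{\boldsymbol w}_i$ be the average of $\boldsymbol w_{k,i}$ over $U$. Then

$$\bar{\boldsymbol w}_i=\bar{\boldsymbol w}_{i-1}+\frac\mu{|U|}\sum_{\ell\in Q}\boldsymbol s_{\ell,i},\qquad\boldsymbol w_{k,i}-\bar{\boldsymbol w}_i=\mu\sum_{j=1}^i\sum_{\ell\in Q}E_{i-j+1}(k,\ell)\,\boldsymbol s_{\ell,j}.$$

Over a finite horizon, let $X^2$ be the maximum of $\mathbb E\|w_i^o-\bar{\boldsymbol w}_i\|^2$. Let $Y^2$ be the maximum of $\mathbb E\|\boldsymbol w_{k,i}-\bar{\boldsymbol w}_i\|^2$ over the same times and over $k\in Q$. Both are finite.

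Put $\nu=\mu|Q|/|U|$. By (6), the matrix $I-\nu|Q|^{-1}\sum_{\ell\in Q}\bar R_\ell$ has norm at most $1-\nu/\kappa$. The two recursions therefore give

$$\begin{aligned}X&\lesssim\delta/\nu+e_r+Y+\sqrt{\mu/|U|}\,(1+X+Y),\\ Y&\lesssim\mu\Lambda\,(X+Y+e_r+\delta)+\mu\sqrt\Xi\,(1+X+Y).\end{aligned}$$

Substitute the second inequality for the isolated $Y$ in the first, and add the two. The coefficient of $X+Y$ on the right is $\lesssim\sqrt c$, so that term can be absorbed. Thus $X+Y\lesssim\delta/\nu+e_r+\sqrt{\mu/|U|}+\mu\sqrt\Xi$, uniformly in the horizon. Now apply (7). ■

*Upper bound in Theorem 2.* Let $\epsilon^2=\max\{\eta_c,\zeta(\delta)\}\le1$ and $T=\epsilon/\delta\ge1$. Choose

$$U=Q,\qquad r=\lfloor\min\{r(\epsilon),\sqrt T\}\rfloor,\qquad\mu=c/T.$$

Lemma 4 applies by (26). By (5), $1/(r^DT)\lesssim\epsilon^2+T^{-1-D/2}$. The MSD is therefore $\lesssim\epsilon^2+g(T)/T^2$. Finally, $\epsilon^2\ge\zeta(\delta)$ gives $g(T)/T^2\le\epsilon^2$ in each dimension. ■

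*Upper bound in Theorem 3 when $\delta\le\delta_*$.* In this range, every $\epsilon$ with $\epsilon^2\ge\omega$ satisfies

$$N\delta\le\epsilon^2r(\epsilon)^D.\tag{28}$$

Let $\epsilon^2=\max\{\eta_c,\omega\}\ge\delta$, and choose

$$U=V,\qquad r=\lfloor r(\epsilon)\rfloor,\qquad\mu=\frac{cN\delta}{\epsilon\,r(\epsilon)^DL_n}.$$

Then $\mu\le c\epsilon/L_n$ by (28), and $\mu/N\le c\epsilon^2$ by (5).

To check the hypothesis of Lemma 4, note that $\mu r(\epsilon)^2L_n=cN\delta/(\epsilon\,r(\epsilon)^{D-2})$ is nonincreasing in $\epsilon$. By (28), its value at $\epsilon_0=\sqrt\omega$ is at most

$$c\,\epsilon_0r(\epsilon_0)^2=c\max\{\epsilon_0,\ n^2\epsilon_0^{1+2/\beta}\}\le c.$$

Thus (26) and (27) apply, and the MSD is $\lesssim L_n^2\epsilon^2$. ■

*Upper bound in Theorem 3 when $\beta\le1$ and $\delta>\delta_*$.* Take $A=A_V$ and the single basis function $b_k=1$. Then

$$\boldsymbol w_{k,i}=\sum_\ell a_{\ell,k}\big[(I-\mu R_{u,\ell})\boldsymbol w_{\ell,i-1}+\mu R_{u,\ell}h^o_{\ell,i}+\mu\boldsymbol n_{\ell,i}\big].$$

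The noises are uncorrelated, with second moments $\lesssim1+X^2$, where $X^2$ is now the largest MSD over a finite horizon. Extend all sequences by zero to nonpositive times. Subtract the fixed vector $h^o_{k,i}$ from every state and iterate backwards:

$$\boldsymbol w_{k,i}-h^o_{k,i}=\mu\sum_{t\ge0}\sum_\ell W_t(k,\ell)\big[R_{u,\ell}(h^o_{\ell,i-t}-h^o_{k,i})+\boldsymbol n_{\ell,i-t}\big].$$

For $\mu\le c$, the deterministic blocks satisfy $\|W_t(k,\ell)\|\le(1-\mu/\kappa)^t[A_V^{t+1}]_{k\ell}$.

The walk with transition matrix $A_V$ is a lazy walk on $\mathbb Z^D$ folded into the box. Its mean-square displacement after $t$ steps is at most $t$. Assumption 2, Jensen's inequality and (25) now give

$$X\lesssim(\mu n^2)^{-\beta/2}+\delta/\mu+(1+X)\big(\mu^2g(1/\mu)+\mu/N\big)^{1/2}.$$

The $X$ on the right can be absorbed for $\mu\le c$. Choose $\epsilon^2=\max\{\delta,n^{-4\beta/(\beta+2)}\}$ and $\mu=c\epsilon$. The first two terms are $\lesssim\epsilon$. Since $\epsilon\ge n^{-2}\ge1/N$, we conclude that $X^2\lesssim L_n\epsilon^2$. ■

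## Appendix D: Proof of Corollary 2

The general algorithm first combines with $A_1$. Node $k$ then adapts using the data of each $\ell\in\mathcal N_k$ with weight $c_{\ell,k}\in[0,1]$, and finally combines with $A_2$. The bound $\eta_c$ follows from Theorem 1.

The proofs of (21) and Lemma 1(c) apply unchanged. The diagonal entry at lag zero is now at least $\mu_k\|b_k\|^2/\kappa^2$, so $\gamma\le\kappa^2\epsilon$. It remains to recover (23).

Index the pairs $(k,\ell)$ with $\ell\in\mathcal N_k$ by $e$. Let $\mathcal E$ have entry one at $(e,k)$ and zeros elsewhere. Let $\mathcal J$ have entry $\sqrt{c_{\ell,k}}\,\Delta_{kk}/\Delta_{\ell\ell}$ at $(e,\ell)$ and zeros elsewhere. Put

$$t_e=\sqrt{\mu_kc_{\ell,k}}\,b_\ell,\qquad K'=[\sqrt{\mu_j}\,b_j^Tt_e]_{j,e},\qquad K''=[t_e^Tt_{e'}],\qquad S_2=P^{1/2}A_2^TP^{-1/2}.$$

The matrices $\mathcal E,\mathcal J,S_2$ have norms $\lesssim1$, and $\|t_e\|^2\lesssim\gamma$. Weight the mean residual of pair $e$ by $\sqrt{c_{\ell,k}}\,\Delta_{kk}$ and iterate as in (12). This gives

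$$H(z)=\big[(S_2Z\mathcal E^T)\circ K'\big]\Big(I+\big(\mathcal E(Z-I)\mathcal E^T\big)\circ K''\Big)^{-1}\mathcal J,\qquad Z=Z(z).$$

Here $\operatorname{Re}\big((\mathcal EZ\mathcal E^T)\circ K''\big)\succeq0$ and $\|(\mathcal E\mathcal E^T)\circ K''\|\lesssim\gamma$. The inverse therefore has norm at most two when $\epsilon\le c$. Applying (22) to the first factor yields (23), and hence Lemma 2. The deductions of $\epsilon^2\gtrsim\delta$ and (19) used only that lemma and (14), so both carry over. ■

## References

[1] R. Abdolee, B. Champagne, and A. H. Sayed, "Estimation of space-time varying parameters using a diffusion LMS algorithm," *IEEE Trans. Signal Process.*, vol. 62, 2014; arXiv:1507.05233.

[2] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] X. Zhao, S.-Y. Tu, and A. H. Sayed, "Diffusion adaptation over networks under imperfect information exchange and non-stationary data," *IEEE Trans. Signal Process.*, vol. 60, 2012.

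[4] D. Gan, S. Chen, and Y. Wang, "Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters," arXiv:2610.39229, 2026.

[5] J. Chen, C. Richard, and A. H. Sayed, "Diffusion LMS over multitask networks," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] R. Nassif, S. Vlaski, and A. H. Sayed, "Adaptation and learning over networks under subspace constraints—Part II: Performance analysis," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[7] D. Richards and P. Rebeschini, "Optimal statistical rates for decentralised non-parametric regression with linear speed-up," in *Proc. NeurIPS*, 2019.

[8] P. Wachel, K. Kowalczyk, and C. R. Rojas, "Decentralized diffusion-based learning under non-parametric limited prior knowledge," arXiv:2305.03295, 2023.

[9] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

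[10] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

[11] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

[14] T. Ando, R. A. Horn, and C. R. Johnson, "The singular values of a Hadamard product: A basic inequality," *Linear Multilinear Algebra*, vol. 21, 1987.

[15] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[16] E. Lieb, T. Schultz, and D. Mattis, "Two soluble models of an antiferromagnetic chain," *Ann. Phys.*, vol. 16, 1961.
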